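# How Many Utility States Does Multistage Preference Robust Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study what a multistage utility preference robust model loses when it allows the decision maker $K$ utility functions per stage although she has $M>K$. The answer depends on whether the reward of a stage is known when the utility state is determined. In the recourse model, where it is known, the worst-case loss per stage against unrestricted state dependence is exactly $1/m(K)$. Here $m(K)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $K$. In the general model, where the reward is still random, the loss does not vanish: it is $(1/4+o(1))(1-K/M)$ as $K\to\infty$, uniformly in $M$. Finally, for concave utility functions with Lipschitz modulus $L$, we determine both losses against unrestricted state dependence up to absolute constants. For fixed $L$, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ states in the recourse model and $\exp(\Theta(\varepsilon^{-1/2}))$ in the general model. The exponential requirement already arises for a fixed Kantorovich ball.

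**Key words:** preference robust optimization, state-dependent utility, pairwise comparison, Kantorovich ball, renewal function

## 1. Introduction

A model of a decision maker (DM) whose taste changes with circumstances must specify which utility functions are plausible and how many of them she uses. The first question is the subject of preference robust optimization (PRO). Armbruster and Delage [1] and Hu and Mehrotra [10] collect the utility functions compatible with partial information in an ambiguity set and optimize against the worst one.

The second question arises in the multistage PRO models of Liu, Chen and Xu [13]. Their state-independent model has one utility function per stage, whereas their state-dependent model has one per history. They prove that the latter is time consistent and give an example in which the two models value a policy differently, by $0.015$. Their elicitation procedure lies between these extremes: it presets a number $K$ of utility states without knowing which observation belongs to which state. They leave open how the model performs if this number is wrong.

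Related approximation questions have been studied for other objects. Iancu et al. [11] bound the discrepancy between time-inconsistent and nested risk measures. The literature on $K$-adaptability limits the number of decisions, see Hanasusanto et al. [8] and Kurtz [12], and Wang et al. [15] limit the number of revisions of a plan. Zeighami and Wong [16] select a few database items to minimize the average regret ratio of a population of users. Haskell [9] constructs the smallest state that represents a given history-dependent preference exactly. To our knowledge, the loss from limiting the number of utility states has not been quantified.

In this paper, we fix the ambiguity set at each stage and let nature choose at most $K$ of its members, together with their assignment to histories. We ask how much is lost by using this model when the correct number is $M>K$. Our contributions are as follows.

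First, for the recourse model and $M=\infty$, we find the worst-case loss exactly for every $K$. It is the reciprocal of the renewal function of the uniform distribution. One pairwise comparison is enough to approach it.

Second, we show that in the general model no number of states brings the worst-case loss against $M=\infty$ below $1/4$ per stage. This constant is asymptotically exact, and so is its finite-$M$ version $(1-K/M)/4$.

Third, for concave utility functions with modulus $L$, we give matching bounds in $K$ and $L$. They show an exponential separation between the numbers of states needed by the two models.

Section 2 introduces the models. Sections 3 and 4 treat the recourse model and the general model, Section 5 imposes a Lipschitz bound, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Robust models with a preset number of states

Let $\mathscr U$ be the set of continuous nondecreasing functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$, under the supremum norm. Let $\mathscr U^c_L$ consist of its concave members with Lipschitz modulus at most $L$. A *lottery* is a finitely supported distribution $P$ on $[0,1]$, and $\langle P,u\rangle:=\int u\,dP$. An *ambiguity set* is a nonempty compact subset of $\mathscr U$. A *pairwise comparison set* is an ambiguity set cut out of some $\mathscr U^c_L$ by finitely many inequalities $\mathbb E u(W)\ge\mathbb E u(Y)$ between lotteries.

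### 2.1. Models

Let $\xi_1,\dots,\xi_T$, $T\ge2$, be a process on a finite scenario tree, with histories $\xi_{[t]}$ and filtration $\mathcal F_t$, where $\mathcal F_0$ is trivial. A policy $x$ from a compact set $\mathscr X$ generates $\mathcal F_t$-measurable rewards $Z_t^x\in[0,1]$, continuous in $x$. We call this the *general model*. In the *recourse model*, $Z_t^x$ is $\mathcal F_{t-1}$-measurable. These are the two timings of [13, Section 2.1], where the rewards are $h_t(x_t,\xi_t)$ and $h_t(x_t,\xi_{t-1})$ respectively.

**Definition 1 ($K$-state model).** Given ambiguity sets $U_1,\dots,U_T$ and $K\in\{1,2,\dots,\infty\}$, let $\mathcal U^K$ contain the sequences $(\mathfrak u_t)$ for which each map $\xi_{[t-1]}\mapsto\mathfrak u_t(\cdot,\xi_{[t-1]})\in U_t$ takes at most $K$ values. Define
$$
J_K(x):=\min_{\mathfrak u\in\mathcal U^K}\mathbb E\sum_{t=1}^T\mathfrak u_t(Z_t^x,\xi_{[t-1]}),\qquad V_K:=\max_{x\in\mathscr X}J_K(x).
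$$

The cases $K=1$ and $K=\infty$ are the models (MS-PRO-SID) and (MS-PRO-SD) of [13] with the sets $U_t$.

### 2.2. Reformulations

For an ambiguity set $U$ and a finitely supported distribution $Q$ over lotteries, let
$$
v_K(U,Q):=\min_{u_1,\dots,u_K\in U}\mathbb E_{P\sim Q}\min_{k\le K}\langle P,u_k\rangle,\qquad
v_\infty(U,Q):=\mathbb E_{P\sim Q}\min_{u\in U}\langle P,u\rangle .
$$
Call $Q$ *revealing* if all its lotteries are point masses. For $K<M\le\infty$, define
$$
\Gamma_{K,M}:=\sup_{U,Q}\,(v_K-v_M),\qquad \Gamma^{\rm rec}_{K,M}:=\sup_{U,\ Q\text{ revealing}}(v_K-v_M).
$$
The next proposition identifies these numbers as worst-case losses per stage.

**Proposition 1.** *Let $x^K$ maximize $J_K$.*

*(i) Both brackets in the following inequality are nonnegative, and*
$$
[V_K-V_M]+[V_M-J_M(x^K)]\le (T-1)\,\Gamma_{K,M}.
$$
*In the recourse model, $\Gamma_{K,M}$ may be replaced by $\Gamma^{\rm rec}_{K,M}$.*

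*(ii) Suppose $\delta:=v_K(U,Q)-v_M(U,Q)>\varepsilon>0$. Among problems with $U_t=U$ for all $t$, there is one whose first bracket is $(T-1)\delta$. There is another whose second bracket is at least $(T-1)(\delta-\varepsilon)$ for every choice of $x^K$. Both are recourse problems if $Q$ is revealing.*

Thus the same constant is sharp for the error in the optimal value and for the suboptimality of the policy. The following lemma places our examples within the ambiguity sets used in [13].

**Lemma 1.** *(i) Let $\eta\in(0,1)$, $y_j=\eta^{N+1-j}$ for $1\le j\le N+1$, and $0=s_0\le s_1\le\dots\le s_{N+1}=1$. There is $u^s\in\mathscr U^c_L$, with $L=\eta^{-N}$, such that for all $j$,*
$$
0\le u^s(y_j)-s_j\le\min\Big\{\eta,\ \frac{\eta}{1-\eta}\max_i(s_i-s_{i-1})\Big\}.
$$
*(ii) For every finite ambiguity set $U_0\subset\mathscr U^c_L$ and every $Q$, some pairwise comparison set $U\subset\mathscr U^c_L$ satisfies $v_K(U,Q)=v_K(U_0,Q)$ for all $K$.*

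## 3. The recourse model

Let $S_n$ be the sum of $n$ independent uniform variables on $[0,1]$, and let $m(s):=\sum_{n\ge0}\mathbb P(S_n\le s)$. This is the expected number of summands needed to exceed $s$, and it vanishes for $s<0$. By classical renewal theory [6, Chapter XI],
$$
m(s)=1+\int_{s-1}^s m(t)\,dt\qquad(s\ge0),\tag{1}
$$
and for integers $K\ge1$,
$$
2K<m(K)=\sum_{j=0}^{K-1}\frac{(j-K)^j}{j!}e^{K-j}=2K+\tfrac23+o(1).
$$

The function $m$ enters through a rounding game. For finite $S\subset[0,1]$, let $\lfloor a\rfloor_S$ be the largest element of $S\cup\{0\}$ not exceeding $a$.

**Lemma 2.** *With the maximum taken over random variables $A$ in $[0,1]$,*
$$
\max_A\ \inf_{|S|\le K}\ \mathbb E\big[A-\lfloor A\rfloor_S\big]=\frac1{m(K)}.
$$

For $K=1$, this is the minimax regret pricing game solved by Bergemann and Schlag [2], and our strategies reduce to theirs. Caldentey et al. [4] study an intertemporal version of that game. We do not know of an earlier solution of the game above for $K\ge2$.

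We are now ready to state the first main result.

**Theorem 1 (Exact loss with recourse).** *For every $K\ge1$,*
$$
\Gamma^{\rm rec}_{K,\infty}=\frac1{m(K)}.
$$
*The supremum is unchanged if $U$ is required to be a pairwise comparison set with a single comparison. For finite $M>K$,*
$$
\frac1{m(K)}-\frac1{m(M)}\le\Gamma^{\rm rec}_{K,M}\le\min\Big\{\frac1{m(K)},\ \frac1K-\frac1M\Big\}.
$$

| $K$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $1/m(K)$ | $1/e\approx0.368$ | $1/(e^2-e)\approx0.214$ | $0.150$ | $0.115$ | $0.048$ |

Ten states therefore keep the loss below 5% of the utility range per stage, whatever the tree, the constraints and the ambiguity sets.

## 4. The general model

With one state the timing does not matter. Indeed, $v_1$ depends only on the mean lottery, while revealing the reward can only decrease $v_\infty$. Hence $\Gamma_{1,\infty}=\Gamma^{\rm rec}_{1,\infty}=1/e$.

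With more states the models separate. The proof of Theorem 2 exhibits arbitrarily many two-point lotteries, each with its own worst utility function, such that any exchange of these functions costs almost $1/4$. The next lemma shows that no larger constant can persist.

**Lemma 3.** *Let $d\ge1$ be an integer and $R_d:=2^{d^2+4^d}+1$. In any list of $R_d$ pairs $(P_i,u_i)$, with $P_i$ a lottery and $u_i\in\mathscr U$, there are positions $i\ne j$ such that*
$$
\langle P_i,u_j-u_i\rangle\le\tfrac14+\tfrac4d .
$$

**Theorem 2 (Loss without recourse).** *There are numbers $\varepsilon_K$, with $\varepsilon_K=O(1/\ln\ln K)$ as $K\to\infty$, such that for all $1\le K<M\le\infty$,*
$$
\frac14\Big(1-\frac KM\Big)\le\Gamma_{K,M}\le\Big(\frac14+\varepsilon_K\Big)\Big(1-\frac KM\Big).
$$
*The lower bound already holds for pairwise comparison sets and two-point lotteries.*

Since $1/m(2)<1/4$, two states in the recourse model give a better guarantee against unrestricted state dependence than any finite number gives in the general model.

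## 5. Ambiguity sets with bounded Lipschitz modulus

The examples above need large moduli. We therefore define $\Gamma_K(L)$ and $\Gamma_K^{\rm rec}(L)$ as $\Gamma_{K,\infty}$ and $\Gamma^{\rm rec}_{K,\infty}$ with the restriction $U\subset\mathscr U_L^c$. From now on $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors.

**Theorem 3 (Matching bounds).** *Let $K\ge1$, $L\ge2$, $\kappa:=\ln(K+1)$ and $\lambda:=\ln L$. Then*
$$
\Gamma^{\rm rec}_K(L)\asymp\min\Big\{\frac1K,\frac{\lambda}{K^2}\Big\},\qquad
\Gamma_K(L)\asymp\min\Big\{1,\ \frac1\kappa\ln\Big(1+\frac\lambda\kappa\Big)\Big\}.
$$
*Moreover, $\Gamma^{\rm rec}_K(L)\le2\ln(1+L)/K^2$.*

For fixed $L$ and small $\varepsilon$, a loss of $\varepsilon$ per stage thus calls for $K\asymp\sqrt{\lambda/\varepsilon}$ with recourse, and for $\ln K\asymp\sqrt{\lambda/\varepsilon}$ without it.

The slow rate does not require the ambiguity set to vary with $K$. Recall that the Kantorovich distance between $u,f\in\mathscr U$ is $\int_0^1|u-f|$. We take as nominal function the quadratic utility from the example in [13].

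**Proposition 2 (Kantorovich ball).** *Let $f(y)=2y-y^2$, $L\ge2$, $0<r\le1/48$, and $U=\{u\in\mathscr U^c_L:\int_0^1|u-f|\le r\}$. Then for every $K\ge1$,*
$$
\sup_Q\,[v_K(U,Q)-v_\infty(U,Q)]\ge c\min\{r,\ \ln^{-2}(K+1)\}.
$$

## 6. Concluding remarks

The cost of presetting too few utility states depends on the timing of rewards. With recourse, a few states give a guarantee that is uniform over all problems. Without recourse, the number needed can be exponential even for a fixed Kantorovich ball.

We have not determined $\Gamma_{K,\infty}$ exactly for finite $K\ge2$, and the constants in Section 5 are not optimized. We have also treated the ambiguity sets as given, so the statistical error of estimating them with a wrong number of states is a separate question.

# Electronic Companion: Proofs

## EC.1. Proof of Proposition 1

(i) The constraints defining $\mathcal U^K$ do not link stages. Once $K$ functions are chosen at a stage, nature assigns the worst of them to each history. Hence
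$$
J_K(x)=\sum_t v_K(U_t,Q_t^x),
$$
where $Q_t^x$ is the distribution of the conditional law of $Z_t^x$ given $\mathcal F_{t-1}$. The term $t=1$ does not depend on $K$, and each $Q_t^x$ is revealing in the recourse model. The brackets are nonnegative and sum to $J_K(x^K)-J_M(x^K)$, which gives (i).

(ii) Let $\xi_t$ record the whole history, and set $Z_1=0$. Independently for $t=2,\dots,T$, reveal $P_t\sim Q$ at time $t-1$ and $A_t\sim P_t$ at time $t$. The rewards $Z_t=A_t$, with no decision, give the first problem.

For the second, reveal at time 1 an independent Bernoulli variable $B$ with mean $p=v_K-\varepsilon$. The DM chooses $x\in[0,1]$ at the outset and receives
$$
Z^x_t=(1-2x)_+A_t+(2x-1)_+B,\qquad t\ge2 .
$$
For $x\ge1/2$ we have $J_K(x)\le(T-1)p<J_K(0)$. Thus $x^K<1/2$, and $J_M(x^K)\le(T-1)v_M$ by monotonicity. On the other hand, $V_M\ge J_M(1)=(T-1)p$. If $Q$ is revealing, each $Z_t^x$ is $\mathcal F_{t-1}$-measurable. ∎

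## EC.2. Proof of Lemma 1

(i) Take $u^s(y)=\sum_{i=1}^{N+1}(s_i-s_{i-1})\min\{y/y_i,1\}$. Then $u^s(y_j)-s_j=\sum_{i>j}(s_i-s_{i-1})\eta^{i-j}$, which gives both bounds.

(ii) Let $F$ consist of $0$, $1$ and all outcomes of the lotteries of $Q$. Let $U$ contain the $u\in\mathscr U^c_L$ whose restriction to $F$ lies in the polytope $\operatorname{conv}(U_0|_F)$. The objective defining $v_K$ is concave in each $u_k|_F$, so $v_K$ is unchanged.

Using $u(1)=1$, write each inequality of the polytope as $\sum_{y\in F}a_yu(y)\ge0$. Using $u(0)=0$, adjust $a_0$ so that $\sum a_y=0$. Unless $a=0$, its normalized positive and negative parts form the required pair of lotteries. ∎

## EC.3. Proof of Lemma 2

On $[0,\infty)$, $m$ is strictly increasing. By (1), it is locally Lipschitz there, with $m(0)=1$ and
$$
m'(s)=m(s)-m(s-1)\quad\text{a.e.}\tag{EC.1}
$$
Put $\gamma=1/m(K)$.

**Step 1: upper bound.** Let $\theta$ be uniform on $[0,1)$ and $S=\{\gamma m(\theta+j):0\le j<K\}$. A number $a<\gamma$ loses less than $\gamma$ by rounding. Otherwise $a=\gamma m(s)$ with $s\in[0,K]$. The largest point $s'$ of $\theta+\mathbb Z$ not exceeding $s$ is uniform on $(s-1,s]$. Almost surely $\lfloor a\rfloor_S=\gamma m(s')$, including when $s'<0$. By (1), $\mathbb E\lfloor a\rfloor_S=a-\gamma$. Hence for any $A$, some $\theta$ gives an expected loss of at most $\gamma$.

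**Step 2: the extremal distribution.** Define measures on $[0,K]$ by
$$
\mu([0,s])=m(s),\qquad\bar\mu([t,K])=m(K-t).
$$
Their only atoms are at $0$ and $K$ respectively. Let $\tau$ have law $\gamma\bar\mu$, and let $A=\gamma m(\tau)$. Since $A\ge\gamma$, it suffices to consider $S=\{\gamma m(x_1),\dots,\gamma m(x_K)\}$ with $x_j\in[0,K]$. Conditioning on $\tau=t$ gives
$$
\mathbb E[A-\lfloor A\rfloor_S]=\gamma^2(\mu\otimes\bar\mu)\{(s,t):s\le t,\ [s,t]\text{ contains no }x_j\}.
$$
Let $\nu$ be the restriction of $\mu\otimes\bar\mu$ to $\{0\le t-s<1\}$, with total mass $|\nu|$, and let $B(x)=\nu\{s\le x\le t\}$. By the union bound,
$$
\mathbb E[A-\lfloor A\rfloor_S]\ge\gamma^2\Big(|\nu|-\sum_{j=1}^KB(x_j)\Big).\tag{EC.2}
$$

**Step 3: $B$ is constant.** By (EC.1), the $s$-marginal of $\nu$ has on $(0,K]$ the density
$$
m'(s)[m(K-s)-m(K-s-1)]=m'(s)m'(K-s).
$$
The $t$-marginal has on $[0,K)$ the density
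$$
m'(K-t)[m(t)-m(t-1)]=m'(t)m'(K-t).
$$
The densities coincide, so $B(x)=\nu\{s\le x\}-\nu\{t<x\}=\nu\{s=0\}$ for every $x\in[0,K]$. Consequently
$$
\sum_jB(x_j)=\int_0^KB(x)\,dx=\int(t-s)\,d\nu.
$$
The bracket in (EC.2) therefore equals
$$
\int(1-t+s)\,d\nu=\int\!\!\int_0^1[m(t)-m(t-h)]\,dh\,d\bar\mu(t)=\bar\mu([0,K])=m(K),
$$
where we used (1). The loss is at least $\gamma^2m(K)=\gamma$. ∎

## EC.4. Proof of Theorem 1

We identify a revealing $Q$ with a random reward $Z$.

**Step 1: upper bound.** Let $f=\min_{u\in U}u$ pointwise. By compactness, $f\in\mathscr U$. For $p\in[0,1]$, let $z_p=\max\{y:f(y)\le1-p\}$ and choose $u_p\in U$ with $u_p(z_p)=f(z_p)$. If $1-f(y)\ge p$, then $y\le z_p$ and so $1-u_p(y)\ge p$. Thus, for nonempty $S$,
$$
\max_{p\in S}(1-u_p(y))\ge\lfloor1-f(y)\rfloor_S.
$$
Lemma 2 with $A=1-f(Z)$ gives $v_K-v_\infty\le\gamma$.

**Step 2: lower bound.** Let $A\in[\gamma,1]$ be the extremal variable of Lemma 2. Round it down to $A'$ on a grid $1=a_1>\dots>a_N=\gamma$ of mesh at most $\eta$. With $y_j$ as in Lemma 1, set $Z=y_j$ when $A'=a_j$. Define $W$ on $\{y_1,\dots,y_N\}$ by $\mathbb P(W\le y_j)=\gamma/a_j$, and let
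$$
U=\{u\in\mathscr U^c_L:\mathbb Eu(W)\ge1-\gamma\},\qquad L=\eta^{-N}.
$$
This is one comparison, between $W$ and a Bernoulli lottery.

Define $e^j\in\mathbb R^N$ by $e^j_i=a_j\mathbf 1\{i\le j\}$. For $u\in U$, put $\alpha_j=(u(y_{j+1})-u(y_j))/a_j\ge0$. Then $(1-u(y_i))_{i\le N}=\sum_j\alpha_je^j$, and the comparison says $\sum_j\alpha_j\le1$. The quantity $\mathbb E\max_k(1-u_k(Z))$ is convex and nondecreasing in each such vector. It is therefore bounded by its largest value at $K$ of the vectors $e^j$, and
$$
1-v_K\le\sup_{|S|\le K}\mathbb E\lfloor A'\rfloor_S\le\sup_{|S|\le K}\mathbb E\lfloor A\rfloor_S\le\mathbb EA-\gamma .
$$
Now apply Lemma 1(i) to $s_i=1-e_i^j$. The resulting function satisfies $\mathbb Eu^s(W)\ge1-\gamma$, so it belongs to $U$, and $u^s(y_j)\le1-a_j+\eta$. Hence $v_\infty\le1-\mathbb EA+2\eta$ and $v_K-v_\infty\ge\gamma-2\eta$. Let $\eta\downarrow0$.

**Step 3: finite $M$.** We have $\Gamma^{\rm rec}_{K,M}\le\Gamma^{\rm rec}_{K,\infty}\le\Gamma^{\rm rec}_{K,M}+\Gamma^{\rm rec}_{M,\infty}$. Since $\sum_{j=K+1}^Mj^{-2}\le1/K-1/M$, it remains to prove $v_{j-1}-v_j\le j^{-2}$ for $j\ge2$.

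Let $u_1,\dots,u_j$ attain $v_j$, and let $f=\min_iu_i$. Assign each outcome $z$ of $Z$ to an index attaining $f(z)$, and let $p_i$ be the probability assigned to $i$. We may assume all $p_i>0$, since otherwise $v_{j-1}=v_j$.

Let $z^+$ be the next larger outcome assigned to a different index, or $1$ if there is none. If the function assigned to $z$ is deleted, some remaining function is at most $f(z^+)$ at $z$. Let $D_i=f(z_i^+)-f(z_i)$ be the largest such increase among the outcomes assigned to $i$. The intervals $[z_i,z_i^+)$ are disjoint, so $\sum D_i\le1$. By the Cauchy–Schwarz inequality, $\sum\sqrt{p_iD_i}\le1$. Some deletion therefore costs at most $p_iD_i\le j^{-2}$. ∎

## EC.5. Proof of Lemma 3

For $1\le a,b\le d$, define the quantiles
$$
x^i_a=\min\{y:u_i(y)\ge a/d\},\qquad z^i_b=\min\{y:P_i([0,y])\ge b/d\},
$$
and let $E_{ij}=\{(a,b):x_a^j\le z_b^i\}$. A distribution function differs by at most $1/d$ from that of the uniform law on its $d$ quantiles. Applying this to $u_j$ and then to $P_i$ gives
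$$
\big|\langle P_i,u_j\rangle-|E_{ij}|/d^2\big|\le2/d.\tag{EC.3}
$$

By the pigeonhole principle, $2^{4^d}+1$ positions share the same set $E_{ii}=E$. The Erdős–Szekeres theorem [5] states that any $n^2+1$ real numbers contain a weakly monotone subsequence of length $n+1$. Applying it $2d$ times leaves three positions $j<i<k$ along which every quantile is weakly monotone. Label each quantile *up* or *down* accordingly, labelling constant ones *up*. Let $\alpha$ and $\beta$ be the fractions of the $x$-quantiles and the $z$-quantiles labelled *up*.

If $(a,b)\in E_{ij}\setminus E$, then
$$
z_b^j<x_a^j\le z_b^i<x_a^i,
$$
so both quantiles are *up*. If $(a,b)\in E_{ik}\setminus E$, the same chain holds with $k$ in place of $j$, so both are *down*. Therefore
$$
|E_{ij}|-|E|\le\alpha\beta d^2,\qquad|E_{ik}|-|E|\le(1-\alpha)(1-\beta)d^2 .
$$
Since $\alpha(1-\alpha)\beta(1-\beta)\le1/16$, one of the right-hand sides is at most $d^2/4$. The claim follows from (EC.3). ∎

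## EC.6. Proof of Theorem 2

**Step 1: lower bound.** Let $M$ be finite, and take the grid of Lemma 1 with $N=2M$. For $i\le M$, let $P_i$ be uniform on $\{y_i,y_{2M+1-i}\}$, and define
$$
s^i_l=\begin{cases}0,&l\le i,\\ 1/2,&i<l\le2M+1-i,\\ 1,&l>2M+1-i.\end{cases}
$$
On the two outcomes of $P_i$, the vector $s^j$ takes the values $(0,\frac12)$ if $j=i$, $(\frac12,\frac12)$ if $j<i$, and $(0,1)$ if $j>i$. Hence
$$
\langle P_i,s^j-s^i\rangle=\tfrac14\qquad(j\ne i).\tag{EC.4}
$$
Let $U=\{u^{s^i}:i\le M\}$ with $\eta<1/4$, and let $Q$ be uniform on the $P_i$. Any $K$ functions omit at least $M-K$ indices, so $v_K-v_M\ge(1-K/M)(1/4-\eta)$. Apply Lemma 1(ii) and let $\eta\downarrow0$. Letting $M\to\infty$ covers $M=\infty$.

**Step 2: sampling.** For the upper bound we may assume $M<\infty$, because for a given $Q$ we have $v_\infty=v_M$ for large $M$. Let $u_1,\dots,u_M$ attain $v_M$, and assign each lottery to a minimizing index. Let $\pi_i$ be the probability of index $i$ and $P_i$ the conditional mean of its lotteries (arbitrary if $\pi_i=0$). Then $v_M=\sum\pi_i\langle P_i,u_i\rangle$, and every set $H$ of $K$ indices gives
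$$
v_K-v_M\le\sum_{i\notin H}\pi_i\min_{j\in H}\langle P_i,u_j-u_i\rangle.\tag{EC.5}
$$
Taking the $K$ heaviest indices shows that $\varepsilon_K=3/4$ is always admissible, so we assume that $K$ is large. Let $d$ be the largest integer with $R_d\le\sqrt K$. Then $d\ge c\ln\ln K$. Say that $j$ *serves* $i$ if $\langle P_i,u_j-u_i\rangle\le1/4+4/d$.

Let $n=\lceil K^{3/4}\rceil$, and draw $n+1$ independent indices from any distribution $\rho$. By Lemma 3, fewer than $R_d$ draws are served by no other draw. By symmetry, the last draw is unserved by the first $n$ with probability at most $R_d/(n+1)\le K^{-1/4}$. Hence some set $D$ of at most $n$ indices leaves $\rho$-mass at most $K^{-1/4}$ unserved.

**Step 3: selection.** If $M\ge2K$, take $\rho=\pi$. If $M<2K$, take $\rho$ uniform and add to $D$ the at most $2K^{3/4}$ unserved indices. In both cases $|D|\le4K^{3/4}$, and the unserved $\pi$-mass is at most $2K^{-1/4}(1-K/M)$.

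Complete $D$ to a set $H$ of size $K$ with the heaviest remaining indices. The omitted indices have mass at most $(M-K)/(M-|D|)$. By (EC.5),
$$
v_K-v_M\le\Big(\frac{1/4+4/d}{1-4K^{-1/4}}+2K^{-1/4}\Big)\Big(1-\frac KM\Big).\qquad∎
$$

## EC.7. Proof of Theorem 3

We first record a standard counting argument for Hamming balls. Write $[b]=\{1,\dots,b\}$.

**Lemma EC.1.** *Let $b\ge16$ and $b^{n/4}\ge2K$. Let $Q$ be the law of $P_\sigma$, with $\sigma$ uniform on $[b]^n$. Suppose each $u\in U$ has a label $\tau(u)\in[b]^n$ such that*
$$
\langle P_\sigma,u\rangle\ge\min_{u'\in U}\langle P_\sigma,u'\rangle+\delta
$$
*whenever $\sigma$ and $\tau(u)$ differ in at least $n/2$ places. Then $v_K-v_\infty\ge\delta/2$.*

*Proof.* A given label agrees with $\sigma$ in more than $n/2$ places with probability at most $2^nb^{-n/2}\le b^{-n/4}\le1/(2K)$. Take a union bound over $K$ labels. ∎

**Step 1: upper bound with recourse.** Theorem 1 gives $1/(2K)$. For the other bound we adapt the classical approximation of a concave function by tangents, see [14].

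Let $f=\min_{u\in U}u\in\mathscr U^c_L$, with left derivative $f'$. For each $z\in(0,1]$, some $u_z\in U$ lies below the line $f(z)+f'(z)(\,\cdot-z)$. At an interior point of differentiability, take a minimizer of $u(z)$: its supporting line at $z$ also supports $f$, so it is the tangent. At other points, pass to the limit from the left, using compactness and the left continuity of $f'$.

Define on $(0,1]$ the nondecreasing left-continuous functions
$$
\varphi(y)=\frac{y+f(y)}2\in(0,1],\qquad\psi(y)=1-\frac{\ln(1+f'(y))}{\ln(1+L)}\in[0,1].
$$
The sets $\{2(j-1)/K<\varphi+\psi\le2j/K\}$, $j\in[K]$, partition $(0,1]$ into intervals, and each nonempty one contains its right endpoint $z$. For $y$ in that interval, the inequality $a-b\le a\ln(a/b)$ gives
$$
u_z(y)-f(y)\le\int_y^z(f'(s)-f'(z))\,ds\le\int_y^z(1+f'(s))\ln\frac{1+f'(s)}{1+f'(z)}\,ds .
$$
The last integral is at most $2\ln(1+L)\,(\varphi(z)-\varphi(y))(\psi(z)-\psi(y))\le2\ln(1+L)/K^2$. At $y=0$ there is no loss.

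**Step 2: lower bound with recourse.** The function $f(y)=\lambda^{-1}\ln(1+(L-1)y)$ belongs to $\mathscr U_L^c$. Divide $[0,1]$ into $N$ cells on each of which $f$ increases by $1/N$. Replacing $f$ by its chord on any collection of cells preserves membership in $\mathscr U^c_L$. It lowers the value at each of their midpoints by
$$
\delta_N=\lambda^{-1}\ln\cosh\frac{\lambda}{2N}\ge c\min\{1/N,\lambda/N^2\}.
$$
Take $N=2K$. Let $U$ consist of the $N$ functions with one chord, and let $Z$ be uniform on the midpoints. Then $v_K-v_\infty=\delta_{2K}/2$.

**Step 3: lower bound in general.** Suppose first that $\lambda<500\kappa$. Let $n=\lceil\log_2(2K)\rceil\le5\kappa$, and group $N=16n$ cells from Step 2 into $n$ blocks of 16. A word $\sigma\in[16]^n$ selects one cell per block. Let $u_\sigma$ have chords on the selected cells, and let $P_\sigma$ be uniform on their midpoints. Lemma EC.1 applies to $U=\{u_\sigma\}$ with $\delta=\delta_N/2$. The loss is at least $c\lambda/\kappa^2\ge c\kappa^{-1}\ln(1+\lambda/\kappa)$.

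Now suppose that $\lambda\ge500\kappa$. Let $b=\lfloor\sqrt{\lambda/\kappa}\rfloor\ge16$ and $n=\lceil4\ln(2K)/\ln b\rceil\le5\kappa$. Use Lemma 1 with $\eta=1/9$ and $N=2bn$. The modulus is admissible because $N\ln9\le22\sqrt{\lambda\kappa}\le\lambda$.

Split the grid into $n$ consecutive blocks, and place in each a copy of the example behind (EC.4) with $M=b$. For $\sigma\in[b]^n$, let $s^\sigma$ equal $(i-1+s^{\sigma_i})/n$ on block $i$. Let $P_\sigma$ choose a block $i$ uniformly and then draw from its copy of $P_{\sigma_i}$. If $\sigma$ and $\tau$ differ in at least $n/2$ places, then (EC.4) gives $\langle P_\sigma,s^\tau-s^\sigma\rangle\ge1/(8n)$.

The increments of $s^\sigma$ are at most $1/(2n)$, so the error in Lemma 1(i) lies in $[0,1/(16n)]$. Lemma EC.1, applied to $U=\{u^{s^\sigma}\}$, gives a loss of at least
$$
\frac1{32n}\ge c\min\{1,\kappa^{-1}\ln(1+\lambda/\kappa)\}.
$$

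**Step 4: a covering bound.** We use Bronshtein's theorem [3], see also [7]: for $0<\epsilon\le1$, the concave 1-Lipschitz functions on $[0,1]$ vanishing at $0$ can be covered by $\exp(C\epsilon^{-1/2})$ balls of radius $\epsilon$ in the supremum norm. As in [7], we apply it on intervals that shrink towards the boundary.

Let $n=\lceil\log_2L\rceil+1\asymp\lambda$, $t_0=0$, and $t_j=2^{j-n}$ for $j\in[n]$. Put $I_j=[t_{j-1},t_j]$ and fix an integer $q\ge1$. First classify $u\in\mathscr U^c_L$ by the integers
$$
d_j=\lfloor qu(t_j)\rfloor-\lfloor qu(t_{j-1})\rfloor,\qquad j\in[n].
$$
They are nonnegative and sum to $q$, so there are at most $\binom{n+q}{n}$ possibilities.

Set $d_0=q$. The modulus of $u$ on $I_j$, multiplied by $|I_j|$, is at most $2(d_{j-1}+1)/q$. For $j\ge2$ this follows from concavity and $|I_j|\le2|I_{j-1}|$, and for $j=1$ from $Lt_1\le1$. If $d_{j-1}=0$, then $u$ varies by at most $2/q$ on $I_j$. Otherwise, Bronshtein's theorem with $\epsilon=1/(4d_{j-1})$ covers the functions $u-u(t_{j-1})$ on $I_j$ by $\exp(C\sqrt{d_{j-1}})$ balls of radius $1/q$.

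Recording one such ball for each of these $j$ gives classes of diameter at most $3/q$. Since $\sum_{j<n}\sqrt{d_j}\le\min\{2q,\sqrt{2nq}\}$ and $\binom{a}{k}\le(ea/k)^k$, the logarithm $H(q)$ of the number of classes satisfies
$$
H(q)\le C\sqrt{nq}\ \text{ for all }q,\qquad H(q)\le Cq\ln(en/q)\ \text{ for }q\le n.\tag{EC.6}
$$
If $H(q)\le\ln K$, choosing a member of $U$ in each class that meets $U$ gives $\Gamma_K(L)\le3/q$.

**Step 5: choice of $q$.** Let $x=\kappa/\ln(1+n/\kappa)$ and $q=\lfloor c_0x\rfloor$, with $c_0\le1/2$ an absolute constant. It suffices to show $\Gamma_K(L)\le C/x$. This follows from $\Gamma_K(L)\le1$ if $K=1$ or $q=0$, so assume otherwise.

If $\kappa\ge n$, then $x\le2\kappa^2/n$, and (EC.6) gives $H(q)\le C\sqrt{2c_0}\,\kappa$. If $\kappa<n$, then $x\le2\kappa$ and $n/x\le(1+n/\kappa)^2$. Since $q\ln(en/q)$ increases on $(0,n]$,
$$
H(q)\le Cc_0x\ln\frac{en}{c_0x}\le2Cc_0\big(1+\ln(e/c_0)\big)\kappa .
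$$
For small $c_0$, both bounds are at most $\kappa/2\le\ln K$. Hence $\Gamma_K(L)\le3/q\le6/(c_0x)$. ∎

## EC.8. Proof of Proposition 2

Let $n=\lceil\max\{\log_2(2K),r^{-1/2}\}\rceil$ and $w=1/(64n)$. Divide $[0,1/2]$ into cells $I_{ij}$, $i\in[n]$, $j\in[16]$, of length $2w$ and with midpoints $z_{ij}$. For $\sigma\in[16]^n$, let $P_\sigma$ consist of Lebesgue measure on $[1/2,1]$, mass $2w$ at each $z_{i\sigma_i}$, and the remaining mass at $0$.

For $u\in U$, put $g=f-u$ and $a_{ij}=\int_{I_{ij}}|g|$. Let $\tau_i(u)$ be an index $j$ maximizing $a_{ij}$. Since $g(y)+y^2$ is convex, Jensen's inequality gives $2h\,g(z)\le\int_{z-h}^{z+h}g+\frac23h^3$. With $h=w$ and $h=w/2$, we obtain
$$
2w\,g(z_{ij})\le\min\{a_{ij}+\tfrac23w^3,\ 2a_{ij}+\tfrac16w^3\}.\tag{EC.7}
$$
The ball constraint implies
$$
\langle P_\sigma,g\rangle\le r+\sum_{i=1}^n\Big(2w\,g(z_{i\sigma_i})-\sum_ja_{ij}\Big).
$$
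By (EC.7), each summand is at most $\frac23w^3$, and it is at most $\frac16w^3$ when $\tau_i(u)\ne\sigma_i$.

The value $r+\frac23nw^3$ is attained in $U$. To see this, replace $f$ by its chords on the cells $I_{i\sigma_i}$, which removes area $\frac43nw^3\le r$ and gives $g(z_{i\sigma_i})=w^2$. Remove the rest of the area $r$ by a chord inside $[1/2,1]$. This is possible because the chord over that whole interval removes area $1/48$.

Thus $\langle P_\sigma,u\rangle$ exceeds its minimum over $U$ by at least $nw^3/4$ whenever $\sigma$ and $\tau(u)$ differ in at least $n/2$ places. The members of $U$ are uniformly Lipschitz, so we can replace Lebesgue measure by a finite quadrature and keep an excess of $nw^3/8$. Lemma EC.1 now gives a loss of at least $c/n^2$, which proves the claim. ∎
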